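\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,xspace}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\IntSat}{\textsf{IntSat}\xspace}
\newcommand{\no}[1]{\overline{#1}}
\newcommand{\RS}{\mathit{RS}}
\newcommand{\RC}{\mathit{RC}}
\newcommand{\CS}{\mathit{CS}}
\newcommand{\CC}{\mathit{CC}}
\newcommand{\depth}{\mathrm{depth}}

\title{Cut-Based \IntSat Simulates Neither Resolution\\ nor Linear Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\IntSat is a conflict-driven method for Integer Linear Programming that learns linear constraints by means of cuts and never solves a linear relaxation. Since cutting planes is a stronger proof system than resolution, its authors asked whether it could outperform SAT solvers on formulas with no short resolution proofs. We study the algorithm as published: first-UIP analysis, variable-eliminating cuts and division by the greatest common divisor, with no saturation or preprocessing. On clausal input it turns out to be exponentially \emph{weaker} than resolution. There are formulas with $N$ variables and polynomial-size resolution refutations on which it needs $2^{\Omega(N)}$ conflicts, whatever its decisions, restarts and cleanups. We also give binary programs with $N$ variables and $O(N)$ constraints, two of which add up to a contradiction, on which both published variants of \IntSat need $2^{\Omega(N)}$ conflicts, provided that propagation stops at the first false constraint. Both bounds are optimal up to the constant in the exponent.
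\end{abstract}

\noindent\textbf{AMS classification:} 90C10, 03F20

\section{Introduction}
\label{intro}

The strength of Conflict-Driven Clause-Learning (CDCL) is well understood. A run of a CDCL solver on an unsatisfiable formula yields a resolution refutation. Conversely, with suitable decisions and restarts, the solver can match any resolution refutation with polynomial overhead \cite{PD11}. Formulas that are hard for resolution, such as the pigeon-hole formulas \cite{Haken85}, are therefore out of its reach. The cutting planes proof system simulates resolution and has short proofs of those formulas \cite{CCT87}. This has motivated solvers that learn linear constraints instead of clauses.

The \IntSat method of Nieuwenhuis, Oliveras and Rodr\'{\i}guez-Carbonell \cite{N14,NOR23} carries out this idea for Integer Linear Programming (ILP). It has two variants. The \emph{resolution-based} variant analyses conflicts as a SAT solver does. The \emph{hybrid} or \emph{cut-based} variant uses the same analysis to determine the backjump, but learns a linear constraint, which it computes in parallel by cuts. The learned constraint is not required to justify the backjump. This freedom lets the method keep arbitrary decisions and the first unique implication point (first-UIP) scheme for general integer variables.

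The conclusions of \cite{NOR23} ask whether the use of cuts could let \IntSat outperform SAT solvers on problems without short resolution proofs. They also put the method forward as an alternative to solvers based on linear programming (LP). We prove the following limits in both directions.

\begin{itemize}
\item On clausal input neither variant beats resolution by more than a linear factor (Theorem~\ref{thm:res}). This adapts a known observation about pseudo-Boolean solvers.
\item On clausal input the hybrid variant can be exponentially worse than resolution. It needs $2^{\Omega(N)}$ conflicts on formulas with $N$ variables that the resolution-based variant, with suitable decisions and restarts, refutes with polynomially many (Theorem~\ref{thm:main}). This is our main result.
\item Both variants need $2^{\Omega(N)}$ conflicts on certain binary programs whose LP relaxation is refuted by adding two cardinality constraints (Theorem~\ref{thm:lp}).
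\end{itemize}

These results concern the algorithms given by the pseudo-code of \cite{NOR23}, read as specified in Section~\ref{algorithm}. In particular there is no preprocessing, and propagation stops as soon as a constraint is false. They hold for every decision heuristic, propagation order, restart policy and cleanup policy, and with or without a limit on the coefficients.

The main result rests on the fact that the normalisation of a cut is the only way in which integrality enters a learned constraint. We show that a single extra variable can disable normalisation. For a suitable class of formulas, the coefficient of this variable counts the input clauses that have been added up, and no prime divides both that count and all the other coefficients. The first-UIP scheme, in turn, prevents the extra variable from ever being eliminated. The whole run can then be simulated by plain branch-and-bound.

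Section~\ref{prelim} fixes notation and describes the algorithms. Section~\ref{clauses} compares them with resolution, and Section~\ref{lp} with linear programming. Open questions are collected in Section~\ref{future}, and Section~\ref{conc} discusses earlier work. Two combinatorial lemmas are proved in the appendices.

\section{Preliminaries}
\label{prelim}

\subsection{Propositional Satisfiability}

A \emph{literal} is a variable $x$ or its negation $\no x$. A \emph{clause} is a disjunction of literals of distinct variables, and a \emph{formula} is a set of clauses. An \emph{assignment} is a set of literals with no complementary pair. Resolution infers $C\lor D$ from $x\lor C$ and $\no x\lor D$. The \emph{size} of a resolution refutation is its number of clauses, and its \emph{width} is the length of its longest clause.

Let $F$ be an unsatisfiable formula and $\rho$ an assignment. Starting from $\rho$, we may ask adaptively for the values of variables until some clause of $F$ is false. The least number of questions that always suffices is $\depth(F,\rho)$, and $\depth(F)=\depth(F,\emptyset)$. For any variable $x$ undefined in $\rho$, one of $\rho\cup\{x\}$ and $\rho\cup\{\no x\}$ has depth at least $\depth(F,\rho)-1$.

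We use three published results.

\begin{theorem}
\label{thm:known}
\leavevmode
\begin{enumerate}[label=(\arabic*)]
\item \emph{(Pipatsrisawat and Darwiche \cite{PD11}.)} If a formula with $n$ variables has a resolution refutation of size $s$, then CDCL with first-UIP learning refutes it with a number of conflicts polynomial in $n$ and $s$, for some choice of decisions and restarts.
\item \emph{(Chv\'atal and Szemer\'edi \cite{CS88}.)} For every integer $\Delta\ge 6$ there is $\delta>0$ with the following property. Draw $\Delta n$ clauses of length three over $n$ variables, independently and uniformly. With probability tending to $1$, the formula has no resolution refutation of size less than $2^{\delta n}$.
\item \emph{(Paul, Tarjan and Celoni \cite{PTC77}; Urquhart \cite{U11}.)} For infinitely many $n$ there is an unsatisfiable Horn formula with $n$ variables, $O(n)$ clauses of length at most three, and depth $\Omega(n/\log n)$.
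\end{enumerate}
\end{theorem}

\subsection{Integer Linear Programming}

Binary variables suffice for all our lower bounds. Using $\no x=1-x$, every constraint can be written uniquely as
\[
a_1l_1+\dots+a_ml_m\ \ge\ d,
\]
where the $l_i$ are literals of distinct variables and the $a_i$ are positive integers. The integer $d$ is the \emph{degree}. A clause is identified with the constraint in which its literals have coefficient $1$ and the degree is $1$.

The \emph{slack} of a constraint in an assignment is the sum of the coefficients of its non-false literals, minus its degree. The constraint is \emph{false} if its slack is negative. It \emph{propagates} an undefined literal $l_i$ if its slack is non-negative and less than $a_i$. This is the bound propagation of \cite{NOR23}, specialised to binary variables. A constraint of degree at most $0$ is \emph{trivial}: it is never false and never propagates.

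To \emph{normalise} a constraint is to divide it by the greatest common divisor of its coefficients and round the degree up. A false constraint without literals is normalised to $0\ge1$. If $C_1$ contains $a\,x$ and $C_2$ contains $b\,\no x$, their \emph{cut} on $x$ is the normalisation of $bC_1+aC_2$. Any other positive multipliers that eliminate $x$ give the same result.

For a formula $G$ over variables $X$, let $P(G)$ be the set of points of $[0,1]^X$ that satisfy its clauses as linear constraints.

\begin{definition}[Branch-and-bound size]
Let $G$ be unsatisfiable and let $M$ be a set of literals over $X$. A \emph{branch-and-bound tree} for $M$ is a binary tree whose inner nodes branch on variables, such that for each leaf no point of $P(G)$ gives value $1$ to all literals in $M$ and on the path to that leaf. The least number of leaves of such a tree is $\beta_G(M)$, and $\beta(G)=\beta_G(\emptyset)$.
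\end{definition}

Directly from the definition, for $M\subseteq M'$ and any literal $l$ we have
\begin{equation}
\label{eq:beta}
\beta_G(M')\le\beta_G(M)\qquad\text{and}\qquad
\beta_G(M)\le\beta_G(M\cup\{l\})+\beta_G(M\cup\{\no l\}).
\end{equation}

\subsection{The \IntSat Algorithms}
\label{algorithm}

The state consists of a set of constraints $S$ and a stack of literals $A$, which is initially empty. We leave the bounds $0\le x\le 1$ implicit, since they stay at the bottom of the stack. The \emph{level} of a literal is the number of decisions at or below it, and $A_i$ is the part of $A$ of level at most $i$. Each literal $l$ that is not a decision has a \emph{reason constraint} $\RC(l)$ and a \emph{reason set} $\RS(l)$ of literals below it. On binary programs the hybrid variant \cite[Sections 3.3 and 3.5]{NOR23} is as follows.

\begin{enumerate}[label=\arabic*.]
\item \textsf{Propagate}: as long as no constraint of $S$ is false and some $C\in S$ propagates a literal $l$, push $l$. Its reason constraint is $C$, and its reason set is a subset of $A$ in which $C$ propagates $l$.
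\item \textsf{Decide}: if no constraint is false, push an undefined literal as a decision and go to step~1. If there is no such literal, halt with a solution.
\item \textsf{Conflict analysis}: let $\CC\in S$ be false, and let $\CS$ be a subset of $A$ in which it is false. If $\CS$ has no literal of positive level, halt with `infeasible'. Otherwise let $j$ be the highest level in $\CS$. While $\CS$ has at least two literals of level $j$:
\begin{enumerate}[label=3.\arabic*.]
\item Replace the topmost literal $l$ of $\CS$ by $\RS(l)$.
\item If the variable of $l$ occurs with opposite signs in $\CC$ and $\RC(l)$, replace $\CC$ by their cut on that variable.
\item \textsf{Early Backjump}: if $\CC$ propagates a literal in some $A_i\ne A$, take the least such $i$ and replace $A$ by $A_i$. Push that literal as in step~1, with reason constraint $\CC$, and go to step~5.
\end{enumerate}
\item \textsf{Backjump}: let $l$ be the literal of level $j$ in $\CS$, and let $i$ be the highest level in $\CS\setminus\{l\}$, or $0$ if this set is empty. Replace $A$ by $A_i$, and push $\no l$ with reason set $\CS\setminus\{l\}$ and reason constraint $\CC$.
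\item \textsf{Learn}: add $\CC$ to $S$ and go to step~1.
\end{enumerate}

The resolution-based variant \cite[Section 3.4]{NOR23} omits steps 3.2 and 3.3, and learns the clause $\bigvee_{l\in\CS}\no l$. On clausal input it is CDCL with first-UIP learning.

Two conventions are part of this description. First, the subsets of $A$ chosen to explain a propagation or a false constraint contain only negations of literals of that constraint. Second, we test the loop condition before the first iteration. In \cite{NOR23} it is tested afterwards, which presupposes that the conflict involves at least two bounds of the last level; in that case the two loops agree.

A \emph{run} may make all the choices above arbitrarily. It may also skip any cut, as the implementation in \cite{NOR23} does when a coefficient would exceed $2^{30}$, and it may skip any early backjump. Outside steps 3--5 it may delete learned constraints, or \emph{restart} by replacing $A$ with $A_0$ and going to step~1. Each execution of step~3 counts as one \emph{conflict}.

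A run without restarts on $N$ variables has fewer than $2^{N+1}$ conflicts. Indeed, the sequence of the sizes of the levels increases lexicographically with each push or backjump, and there are $2^t$ such sequences with sum $t$. Thus a lower bound of $2^{\Omega(N)}$ for all runs is optimal up to the constant in the exponent.

\section{\IntSat and Resolution}
\label{clauses}

\subsection{Cuts between Clauses}

When two clauses share a literal, resolution keeps one copy of it, whereas a cut adds the coefficients. The following example shows the effect.

\begin{example}
The cut of $x+y+u\ge1$ and $y+\no u\ge1$ is $x+2y\ge1$, which is equivalent to the resolvent $x\lor y$. In the same way one may obtain $w+2\no y\ge1$. But the cut of these two constraints is the trivial $x+w\ge0$, while their resolvent is $x\lor w$. Sometimes normalisation undoes the growth. For instance, $x+y+u\ge1$ and $x+y+\no u\ge1$ add up to $2x+2y\ge1$, which is normalised to $x+y\ge1$.
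\end{example}

Let us call a constraint \emph{clausal} if its degree is $1$. Its \emph{support} is the clause formed by its literals. A clausal constraint is false, or propagates a literal, exactly when its support does. The set that explains this consists of the negations of all its literals, except the propagated one if there is one.

\begin{lemma}
\label{lem:degree}
Let $C_1$ and $C_2$ have degree at most $1$ and contain $a\,x$ and $b\,\no x$, respectively. Then their cut on $x$ is trivial or clausal. If it is clausal, then $C_1$ and $C_2$ are clausal, $bC_1+aC_2$ has degree $1$, and the support of the cut is the resolvent of their supports.
\end{lemma}

\begin{proof}
Let $d_1$ and $d_2$ be the degrees. The degree of $bC_1+aC_2$ is at most $bd_1+ad_2-ab$, with equality only if no other variable occurs with opposite signs. If $d_1\le0$, this number is at most $a-ab\le0$, and the case $d_2\le 0$ is symmetric. If $d_1=d_2=1$, it equals $1-(a-1)(b-1)\le1$. Finally, normalisation keeps trivial constraints trivial and clausal constraints clausal.
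\end{proof}

\begin{theorem}
\label{thm:res}
If a run of either variant refutes a formula with $n$ variables in $T$ conflicts, then the empty clause can be derived from the formula in at most $2nT$ resolution steps.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:degree}, all constraints in the run are trivial or clausal. Along the run we derive the support of every clausal constraint, the clause $\bigvee_{m\in\CS}\no m$, and the clause $l\lor\bigvee_{m\in\RS(l)}\no m$ for every non-decision $l\in A$.

At the start of step~3, the clause of $\CS$ is the support of $\CC$. Step 3.1 is one resolution step, and by Lemma~\ref{lem:degree} step 3.2 requires at most one. The clause of a newly pushed literal is either the support of a clausal constraint or the clause of $\CS$, so it is already available. The loop has at most $n$ iterations. At the last conflict, at most $n$ resolution steps with the clauses of level $0$ give the empty clause.
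\end{proof}

In particular, both variants need exponentially many conflicts on the clausal pigeon-hole formulas \cite{Haken85}. The rest of this section shows that the converse simulation fails for the hybrid variant.

\subsection{Disabling Normalisation}

\begin{definition}[Even formula, guarded formula]
A formula $G$ is \emph{even} if all its clauses have the same length $k\ge2$ and each has an even number of negative literals. Let $X$ be its set of variables, let $G'$ be a copy of $G$ over a disjoint set $X'$, and let $z$ be a new variable. The \emph{guarded formula} of $G$ is
\[
\Phi(G)=\{\,C\lor z \mid C\in G\,\}\ \cup\ \{\,C'\lor\no z \mid C'\in G'\,\}.
\]
The clauses $C\lor z$, and all constraints obtainable from them alone by cuts, are called \emph{left}. \emph{Right} constraints are defined in the same way from the clauses $C'\lor\no z$.
\end{definition}

Every left constraint is trivial or clausal, and consists of the literal $z$ and literals over $X$. Exchanging $X$ with $X'$ and $z$ with $\no z$ exchanges left and right, so each statement about one side has a mirror image for the other.

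\begin{example}
\label{ex:triangle}
Let $G$ say that $a$, $b$ and $c$ are pairwise different:
\[
a\lor b,\quad \no a\lor\no b,\quad a\lor c,\quad \no a\lor\no c,\quad b\lor c,\quad \no b\lor\no c .
\]
This formula is even. On $G$ itself, the decision $\no a$ leads to a conflict whose cuts give $2a\ge1$, and after normalisation $a\ge1$ is learned.

On $\Phi(G)$, the decisions $\no z$ and $\no a$ give $2a+3z\ge1$ instead, and no division is possible. This constraint propagates $a$ at level $1$. A second conflict follows, whose analysis reaches $2\no a+3z\ge1$. The next cut, on $a$, is the trivial $z\ge0$. The backjump does push $z$ at level $0$, but the learned constraint records nothing.
\end{example}

The next lemma shows that the same happens for every even formula.

\begin{lemma}
\label{lem:norounding}
Let $G$ be even and unsatisfiable. Every clausal left constraint is a non-negative integer combination of the clauses $C\lor z$. If its support is $l_1\lor\dots\lor l_m\lor z$, then $\beta_G(\{\no{l_1},\dots,\no{l_m}\})=1$.
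\end{lemma}

\begin{proof}
We use induction on the derivation. By Lemma~\ref{lem:degree}, a clausal cut has clausal premises and has degree $1$ before it is normalised. By the induction hypothesis, this unnormalised constraint $\sum_i a_il_i+tz\ge1$ satisfies an identity of affine functions
\[
\sum_i a_il_i+tz-1\ =\ \sum_{C\in G}\lambda_C\Big(\sum_{l\in C}l+z-1\Big)
\]
with non-negative integers $\lambda_C$. Comparing the coefficients of $z$ gives $t=\sum_C\lambda_C$.

Suppose that a prime $p$ divides $t$ and all the $a_i$. Set $z=0$ and give every variable of $X$ the value $1/2$. After doubling, the identity reads
\[
\sum_i a_i-2=t\,(k-2),
\]
so $p=2$. Now set all variables to $0$. If $\nu_C$ is the number of negative literals of $C$, we get
\[
\sum_{l_i\text{ negative}}a_i-1=\sum_{C\in G}\lambda_C\nu_C-t .
\]
The left-hand side is odd and the right-hand side is even, a contradiction. So normalisation leaves the constraint unchanged, which completes the induction.

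For the second claim, any point of $P(G)$, extended with $z=0$, satisfies all the clauses $C\lor z$ and hence the constraint. It therefore cannot give value $0$ to all of $l_1,\dots,l_m$.
\end{proof}

\subsection{The Guard Is Never Eliminated}

Lemma~\ref{lem:norounding} does not cover a cut on $z$ between a left and a right constraint. We now show that the first-UIP scheme never performs one.

\begin{lemma}
\label{lem:sides}
In any run of the hybrid variant on $\Phi(G)$, the following statements and their mirror images hold.
\begin{enumerate}[label=(\arabic*)]
\item Every constraint of $S$ is left or right.
\item If a literal $l\in A$ over $X$ is not a decision, then $\RC(l)$ is left, and $\RS(l)$ consists of $\no z$ and literals over $X$.
\item If $z\in A$ is not a decision, then $\RS(z)$ consists of literals over $X$. If the level of $z$ is positive, one of them has the same level as $z$.
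\item If the variable $z$ is undefined outside steps 3--5, then there has been no conflict since the last restart, or since the beginning if there was no restart.
\item If an analysis starts from a left constraint, then throughout it $\CC$ is left, $\CS$ consists of $\no z$ and literals over $X$, and $\no z$ is not replaced in step 3.1.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on the number of steps. Statements (1)--(4) hold initially, and are preserved by decisions, deletions and restarts.

\emph{Propagation.} Suppose that a left constraint $C$ propagates a literal in step~1. Then $C$ is clausal and contains $z$. If the literal is over $X$, its reason set contains $\no z$, which gives (2). Otherwise the literal is $z$, and its reason set is over $X$. Suppose that $z$ is pushed at a level $j\ge1$. By (4), nothing has been learned or popped since the last restart, so $C$ was in $S$ when the $j$-th decision was made. At that moment $C$ did not propagate. Hence some literal of $\RS(z)$ has level $j$, which gives (3).

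\emph{Conflict analysis.} Suppose that the analysis starts from a left constraint. This constraint is clausal and contains $z$, so $\CS$ initially consists of $\no z$ and literals over $X$. By (2), replacing a literal over $X$ preserves this form and keeps $\CC$ left.

Assume that $\no z$ is about to be replaced. Then $\CS$ contains a literal $m$ over $X$ that lies below $\no z$ and has the same level $j\ge1$. In particular $\no z$ is not a decision. By (2), every non-decision over $X$ lies above $\no z$, so $m$ is a decision. By the mirror image of (3), $\RS(\no z)$ contains a literal $m'$ over $X'$ of level $j$. Since $z\notin A$, the mirror image of (2) shows that $m'$ is also a decision. But a level has only one decision. This contradiction proves (5).

\emph{Backjumping and learning.} By (5) the learned constraint is left, so (1) is preserved. The literal that is pushed is either over $X$ or equal to $z$. In the first case its reason set consists of $\no z$ and literals over $X$. This follows from (5) for step~4, and from the fact that $\CC$ is clausal and left for step 3.3. In the second case its reason set is over $X$, and $z$ is pushed at the highest level occurring in that set, or at level $0$ if the set is empty. This holds by definition for step~4, and by the minimality of $i$ for step 3.3. So (2) and (3) are preserved. In both cases the variable $z$ is defined afterwards, which preserves (4).
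\end{proof}

\subsection{Simulation by Branch-and-Bound}

By the last two lemmas, the non-trivial learned constraints are all valid for the LP relaxation. The reason sets created by \textsf{Backjump} may carry more information. However, a literal that is replaced in step 3.1 is popped by the ensuing \textsf{Backjump}, so this information is never duplicated.

\begin{theorem}
\label{thm:bb}
Let $G$ be an even unsatisfiable formula with $n$ variables. Every run of the hybrid variant on $\Phi(G)$ has at least $\beta(G)/(n+1)$ conflicts before it pushes any literal at level $0$, and it cannot halt before pushing one.
\end{theorem}

\begin{proof}
For a set $M$ of literals over $X$, possibly together with $\no z$, write $b(M)=\beta_G(M\setminus\{\no z\})$. If a non-decision $l\in A$ is over $X$ or equal to $z$, define its \emph{cost} as
\[
c(l)=b\big(\RS(l)\cup\{\no l\}\big).
\]
This is well defined by Lemma~\ref{lem:sides}. The costs of the other non-decisions are defined by mirror image. By Lemma~\ref{lem:norounding}, a literal pushed by \textsf{Propagate} or \textsf{Early Backjump} has cost $1$.

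Let $\Psi$ be the total cost of the literals currently in $A$ that were pushed by \textsf{Backjump}. Initially $\Psi=0$, and only step~4 can increase it. Consider an analysis that starts from a left constraint and reaches step~4. At its start $b(\CS)=1$, by Lemma~\ref{lem:norounding}. Each replaced literal $l$ is over $X$, by Lemma~\ref{lem:sides}(5). Branching on $l$ and using \eqref{eq:beta}, we obtain
\[
b\big((\CS\setminus\{l\})\cup\RS(l)\big)\ \le\ b(\CS)+c(l).
\]
The cost of the literal pushed in step~4 is the final value of $b(\CS)$. It is therefore at most $1$ plus the sum of the costs of the replaced literals. These literals are distinct, there are at most $n$ of them, and all of them are popped because they have level $j$. Each of them either has cost $1$ or was counted in $\Psi$. Hence $\Psi$ grows by at most $n+1$. The same holds for right constraints, so $\Psi\le(n+1)T$ after $T$ conflicts.

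The first literal pushed at level $0$ has an empty reason set. By Lemma~\ref{lem:sides}(2) it is $z$ or $\no z$, so its cost is $\beta(G)$. We have $\beta(G)\ge2$, because $(1/2,\dots,1/2)\in P(G)$. So this literal is pushed by \textsf{Backjump}, and at that moment $\beta(G)\le\Psi\le(n+1)T$.

Finally, $\Phi(G)$ has no solution, and every initial conflicting set contains $z$ or $\no z$. The run can thus halt only when one of these literals has level $0$.
\end{proof}

Since the bound is reached before any variable is fixed at level $0$, it also holds for a solver that simplifies its constraints with such variables.

\subsection{The Separation}

It remains to find even formulas that are easy for resolution and hard for branch-and-bound. We obtain them by splitting the formula of Example~\ref{ex:triangle} into two parts and substituting them for the literals of a Horn formula.

\begin{definition}[Triangle substitution]
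For each variable $x$ take new variables $a_x$, $b_x$ and $c_x$, and let
\[
\Gamma(x)=\{a_x\lor b_x,\ \no{a_x}\lor\no{b_x}\},\qquad
\Gamma(\no x)=\{a_x\lor c_x,\ \no{a_x}\lor\no{c_x},\ b_x\lor c_x,\ \no{b_x}\lor\no{c_x}\}.
\]
For a clause $C=l_1\lor\dots\lor l_m$, let $C^\triangle$ be the set of all clauses $D_1\lor\dots\lor D_m$ with $D_i\in\Gamma(l_i)$. For a formula $F$, let $F^\triangle=\bigcup_{C\in F}C^\triangle$.
\end{definition}

\begin{lemma}
\label{lem:triangle}
Let $F$ be an unsatisfiable formula whose clauses all have length $k\ge1$. The following hold.
\begin{enumerate}[label=(\arabic*)]
\item $F^\triangle$ is even and has at most $4^k|F|$ clauses.
\item If $F$ has a resolution refutation of size $s$ and width at most $k$, then $F^\triangle$ has one of size $2^{O(k)}s$.
\item $\beta(F^\triangle)\ge2^{\depth(F)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:triangle}.
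\end{proof}

\begin{lemma}
\label{lem:horn}
For every $n\ge2$ there is an unsatisfiable Horn formula with $n$ variables, $n+1$ clauses of length $O(\log n)$, and depth at least $n/64-1$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:horn}.
\end{proof}

\begin{theorem}
\label{thm:main}
Each of the following holds for infinitely many $N$.
\begin{enumerate}[label=(\arabic*)]
\item There is a formula with $N$ variables, $N^{O(1)}$ clauses and a resolution refutation of size $N^{O(1)}$, on which every halting run of hybrid \IntSat has $2^{\Omega(N)}$ conflicts.
\item There is a formula with $N$ variables, $O(N)$ clauses of length seven and a resolution refutation of size $O(N)$, on which every halting run of hybrid \IntSat has $2^{\Omega(N/\log N)}$ conflicts.
\end{enumerate}
In both cases resolution-based \IntSat has a run, with restarts, that halts after $N^{O(1)}$ conflicts.
\end{theorem}

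\begin{proof}
Let $H$ be the Horn formula of Lemma~\ref{lem:horn} for the first claim, and that of Theorem~\ref{thm:known}(3) for the second. It has $n$ variables and $O(n)$ clauses of length at most $k$, where $k=O(\log n)$ or $k=3$, respectively. Unit resolution refutes it in size $O(kn)$ and width at most $k$.

Take new variables $w_1,\dots,w_k$. Replace each clause of length $m<k$ by its $2^{k-m}$ extensions with one literal of each of $w_{m+1},\dots,w_k$, and call the result $F$. The original clauses are recovered by resolving on the $w_i$, so $F$ has a refutation of size $2^{O(k)}n$ and width $k$. Every clause of $F$ contains a clause of $H$, so $\depth(F)\ge\depth(H)$.

Let $G=F^\triangle$. The formula $\Phi(G)$ has $N=\Theta(n)$ variables and $2^{O(k)}n$ clauses of length $2k+1$. By Lemma~\ref{lem:triangle}(2), $G$ has a refutation of size $2^{O(k)}n$. Two copies of it derive $z$ and $\no z$ from $\Phi(G)$. This gives the stated upper bounds, and Theorem~\ref{thm:known}(1) gives the run of the resolution-based variant.

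By Theorem~\ref{thm:bb} and Lemma~\ref{lem:triangle}(3), every halting run of the hybrid variant has at least $2^{\depth(H)}/N$ conflicts.
\end{proof}

\section{\IntSat and Linear Programming}
\label{lp}

When the input contains cardinality constraints, cuts can be very effective. The following is a small pigeon-hole problem of this kind.

\begin{example}
\label{ex:slots}
Suppose that $N$ tasks must be placed in two slots of capacity $r$ each, where $1\le r<N/2$. With $x_i=1$ when task $i$ goes to the first slot, the constraints are
\[
K_1:\ \no{x_1}+\dots+\no{x_N}\ge N-r,\qquad\qquad K_2:\ x_1+\dots+x_N\ge N-r .
\]
Their sum is the contradiction $0\ge N-2r$. Nothing propagates until $r$ variables have been given the same value. Then propagation makes one constraint false, through a literal propagated by the other. The first cut is therefore $0\ge1$. Once it is learned, the hybrid variant halts at its second conflict.
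\end{example}

A constraint can take part in a cut only after it has propagated or become false. We exploit this by adding clauses that always cause a conflict first.

\begin{theorem}
\label{thm:lp}
Fix $0<\varepsilon<1/2$ and let $r=\lfloor\varepsilon N\rfloor$. For all large $N$ there is a set $F$ of $O(N)$ clauses of length three over $x_1,\dots,x_N$ such that every halting run of either variant of \IntSat on $F\cup\{K_1,K_2\}$ has $2^{\Omega(N)}$ conflicts. The implied constants depend on $\varepsilon$.
\end{theorem}

\begin{proof}
Let $\Delta=\lceil20/\varepsilon^3\rceil$, and draw $\Delta N$ clauses as in Theorem~\ref{thm:known}(2). A fixed assignment with $r-1$ literals falsifies a random clause with probability
\[
\frac18\binom{r-1}{3}\Big/\binom N3\ \ge\ \frac{\varepsilon^3}{10}
\]
for large $N$. So it falsifies none of the clauses with probability at most $e^{-2N}$. There are at most $3^N$ assignments, and $3^Ne^{-2N}$ tends to $0$. For large $N$ we can therefore fix $F$ so that:
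\begin{enumerate}[label=(\roman*)]
\item every assignment with $r-1$ literals falsifies a clause of $F$;
\item $F$ has no resolution refutation of size less than $2^{\delta N}$.
\end{enumerate}

Steps 1 and 2 push a literal only when no constraint is false, and backjumps do not lengthen the stack. By (i), the stack never holds more than $r-1$ literals. The slacks of $K_1$ and $K_2$ are $r$ in the empty assignment, so they are always at least $1$. Hence these two constraints never propagate and are never false.

The run is thus also a run on $F$ alone. If it halts after $T$ conflicts, then Theorem~\ref{thm:res} and (ii) give $\Delta N+2NT\ge2^{\delta N}$.
\end{proof}

For instance, the program may require at least $99\%$ of its variables to be $1$ and at least $99\%$ to be $0$, and no heuristic makes \IntSat use either constraint. Comparing with Example~\ref{ex:slots}, we also see that adding constraints can raise the length of the best run from two conflicts to $2^{\Omega(N)}$.

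\section{Future Work}
\label{future}

\subsection{Other Learning Schemes}

Lemma~\ref{lem:sides} relies on the first-UIP scheme. An analysis that continued past the first UIP could eliminate the guard, and Lemma~\ref{lem:norounding} would no longer apply. We do not know whether the separation holds for such variants. The implementation in \cite{NOR23} also applies simplifications that are not part of its pseudo-code, such as lemma shortening and the detection of equivalent literals. We have not analysed them.

\subsection{Programs without Redundant Constraints}

The clauses in Theorem~\ref{thm:lp} are unsatisfiable by themselves, although they have no short resolution refutation. Is there an exponential lower bound for binary programs whose LP relaxation is infeasible, and in which removing any constraint leaves an integer solution? The proof also needs false constraints to be noticed at once, so it does not cover implementations that detect them late.

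\section{Related Work and Conclusions}
\label{conc}

Variable-eliminating cuts on binary constraints go back to Hooker's generalised resolution \cite{Hooker88}. It is known that such cuts, combined with \emph{saturation} (reducing each coefficient to at most the degree), amount to resolution on clausal input; see Vinyals, Elffers, Gir\'aldez-Cru, Gocht and Nordstr\"om \cite{VEGGN18}. Theorem~\ref{thm:res} is the analogue of one direction of this fact. The subsystems of cutting planes studied in \cite{VEGGN18} are at least as strong as resolution. Theorem~\ref{thm:main} places hybrid \IntSat strictly below resolution on clausal input. Other cut-based procedures, such as \textsf{CutSat} \cite{JM13} and that of Mexi, Serrano, Berthold, Gleixner and Nordstr\"om \cite{MSBGN24}, modify the reason constraint before each cut. Theorem~\ref{thm:main} does not apply to them.

Elffers, Gir\'aldez-Cru, Nordstr\"om and Vinyals \cite{EGNV18} observed experimentally that pseudo-Boolean solvers can be slow on instances with an infeasible relaxation. This was one motivation for integrating LP solving into conflict-driven search \cite{DGN21}. Theorem~\ref{thm:lp} proves such behaviour for \IntSat under all heuristics. The idea of diverting a solver from the easy part of an instance appears in the work of Vinyals \cite{V20}, where it is aimed at particular decision heuristics.

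Several of our tools are borrowed. Deciding by congruences whether a combination of constraints can be rounded is familiar from $\{0,\frac12\}$-cuts \cite{CF96}. Lemma~\ref{lem:triangle}(3) follows the Prover--Delayer and substitution arguments of \cite{PI00,BIW04,U11}, with a gadget chosen to make the formula even. Lemma~\ref{lem:horn} plays the game of Raz and McKenzie \cite{RM99} on the graphs of Erd\H{o}s, Graham and Szemer\'edi \cite{EGS75}. The connectivity property used there is theirs; see also \cite{ABP18}. The new ingredient in the separation is the guard, and its interaction with normalisation and the first-UIP scheme.

The two lower bounds call for different remedies. If every cut is performed and followed by saturation, then on clausal input $\CC$ is always the clause of $\CS$. The hybrid variant then becomes CDCL, and the gap of Theorem~\ref{thm:main} disappears. Theorem~\ref{thm:lp} survives this change. In fact its proof applies to any conflict analysis that uses only false constraints and reason constraints, and whose runs on clauses are polynomially simulated by resolution. One way to avoid that bound is to combine constraints that have not yet propagated, as an LP solver does.

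\appendix

\section{Proof of the Lemma on Triangle Substitution}
\label{app:triangle}

\begin{proof}[Proof of Lemma~\ref{lem:triangle}]
For the first claim, every clause of $F^\triangle$ is a disjunction of $k$ binary clauses on disjoint variables, and each of these has zero or two negative literals. There are at most four choices for each binary clause.

For the second claim, the conjunction of the clauses in $C^\triangle$ is equivalent to $\bigvee_{l\in C}\bigwedge\Gamma(l)$. The set $\Gamma(x)\cup\Gamma(\no x)$ is unsatisfiable, since it says that three binary variables are pairwise different. So if $C$ is a resolvent of $C_1$ and $C_2$, then $C_1^\triangle\cup C_2^\triangle$ implies every clause of $C^\triangle$.

We go through the refutation of $F$ and, for each of its clauses $C$, derive a subclause of every member of $C^\triangle$. Each resolution step involves at most $k+1$ variables of $F$, and hence at most $3(k+1)$ new variables. By the implicational completeness of resolution, each of the at most $4^k$ required subclauses is derived in $2^{O(k)}$ steps from those obtained for the premises. For the empty clause $C$, the set $C^\triangle$ consists of the empty clause.

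For the third claim, let $\rho$ be an assignment over the variables of $F$. A \emph{lift} of $\rho$ gives $(a_x,b_x,c_x)$ one of the values
\[
(1,0,0),\ (0,1,1)\quad\text{if } x\in\rho,\qquad\qquad
(0,0,1),\ (1,1,0)\quad\text{if } \no x\in\rho,
\]
and leaves the other triples undefined. It satisfies $\Gamma(l)$ for every $l\in\rho$. The two choices for a triple are complementary, so any single variable of the triple can be given either value.

We prove that, if $M$ is contained in a lift of $\rho$, then every branch-and-bound tree for $M$ has at least $2^{\depth(F,\rho)}$ leaves. The proof is by induction on the tree, and we may assume that $\depth(F,\rho)\ge1$. Then each clause of $F$ has a literal that is true or undefined in $\rho$. Extend the lift by giving the value $1/2$ to all undefined variables. Each clause of $F^\triangle$ now has a literal of value $1$ or two literals of value $1/2$, so this point lies in $P(F^\triangle)$. Hence the tree is not a single leaf.

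Let the root branch on a variable in the triple of $x$. If $x$ is defined in $\rho$, apply the induction hypothesis to the subtree that agrees with the lift. Otherwise extend $\rho$ by a value of $x$ to some $\rho'$ with $\depth(F,\rho')\ge\depth(F,\rho)-1$. On each of the two branches, the extended set $M$ is contained in a lift of $\rho'$. So each subtree has at least $2^{\depth(F,\rho)-1}$ leaves. The claim is the case $M=\rho=\emptyset$.
\end{proof}

\section{Proof of the Lemma on Horn Formulas of Linear Depth}
\label{app:horn}

\begin{proof}[Proof of Lemma~\ref{lem:horn}]
We construct a graph, show that it stays well connected when vertices are removed, and derive from this a strategy for answering questions. Logarithms are in base $2$.

\medskip\noindent\emph{The graph.}
The vertices are $1,\dots,n$, and edges go from smaller to larger vertices. We need the following property.
\begin{itemize}
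\item[(E)] If $I$ is an interval of $r$ vertices, and $U,V\subseteq I$ have at least $r/16$ elements each, with $\max U<\min V$, then there is an edge from $U$ to $V$.
\end{itemize}
Include all edges $(u,v)$ with $1\le v-u\le\lceil\log n\rceil$. In addition, for each vertex $v$ and each power of two $L<2n$, draw $2048$ integers independently and uniformly from $[v-L,v-1]$, and add an edge to $v$ from each of them that is a vertex. All in-degrees are $O(\log n)$.

For $r\le\log n$, property (E) follows from the short edges. For larger $r$, fix $I$, $U$ and $V$, and take $L$ with $r\le L<2r$. Each draw for this $L$ and a vertex of $V$ lands in $U$ with probability $|U|/L\ge1/32$. There are at least $128r$ such draws, so they all miss with probability at most $e^{-4r}$. There are at most $n3^r\le6^r$ triples $(I,U,V)$, and $\sum_{r\ge1}(6e^{-4})^r<1$. Hence some outcome satisfies (E), and we fix it.

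\medskip\noindent\emph{Good vertices.}
Let $Q$ be a set of vertices. A vertex $u$ is \emph{good} for $Q$ if, for every $r\ge1$, each of the intervals $[u,u+r-1]$ and $[u-r+1,u]$ contains at most $r/32$ elements of $Q$. A good vertex is not in $Q$, and it is good for every subset of $Q$.

At most $64|Q|$ vertices are not good. To see this, take the least vertex that fails because of an interval to its right, remove that interval, and repeat. The removed intervals are disjoint, they cover all vertices that fail in this way, and their total length is at most $32|Q|$. Intervals to the left are treated symmetrically.

Next we show that any two good vertices $u<w$ are joined by a path that avoids $Q$. We claim that, whenever $u+r-1\le n$, at most $r/4$ vertices of $I=[u,u+r-1]$ are unreachable from $u$ by such paths. If $r<32$, then $I$ contains no element of $Q$, and the edges of length one reach all of it. If $r\ge32$, then by induction at most $(r+1)/8$ of the first $\lceil r/2\rceil$ vertices are unreachable, and the reachable ones form a set $U$ with at least $3r/8$ elements. By (E), fewer than $r/16$ of the remaining vertices have no edge from $U$. At most $r/32$ lie in $Q$, and all the others are reachable. The claim follows from
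\[
\frac{r+1}8+\frac r{16}+\frac r{32}\ \le\ \frac r4 .
\]
So at least three quarters of the vertices in $[u,w]$ are reachable from $u$. By symmetry, at least three quarters of them reach $w$. Some vertex does both, which gives the path.

\medskip\noindent\emph{The formula.}
Let $H$ have a variable $x_v$ for each vertex, the clause $\no{x_n}$, and for each vertex $v$ the clause
\[
C_v\ =\ x_v\lor\bigvee_{(u,v)\text{ an edge}}\no{x_u}\,.
\]
This is a Horn formula. It is unsatisfiable, because the clauses $C_v$ imply $x_1,\dots,x_n$ in turn.

To answer questions, we maintain a vertex $v$ and a path $\pi$ from $v$ to $n$. We answer according to the total assignment that is false exactly on $\pi$. This assignment satisfies every clause except $C_v$. Let $Q$ consist of $n$ and the vertices asked about so far. The invariant is that $v\in Q$, and that every vertex good for $Q$ has a path to $v$ that avoids $Q\setminus\{v\}$. It holds initially with $v=n$.

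Suppose that a vertex $u\notin Q$ is asked about, and let $Q'=Q\cup\{u\}$. If the invariant holds for $Q'$, we keep $v$ and $\pi$. Otherwise some vertex $w$ good for $Q'$ has no path to $v$ that avoids $Q'\setminus\{v\}$. Let $w^*$ be the largest vertex good for $Q'$. It is also good for $Q$, so it has a path $\sigma$ to $v$ that avoids $Q\setminus\{v\}$. Since $w$ reaches $w^*$ by a path that avoids $Q'$, the path $\sigma$ must pass through $u$.

In this case we prepend to $\pi$ the part of $\sigma$ from $u$ to $v$, and make $u$ the new $v$. The vertices added to $\pi$ are not in $Q$, so the earlier answers remain valid. Every vertex good for $Q'$ reaches $w^*$ avoiding $Q'$, and from there reaches $u$ along $\sigma$. So the invariant is restored.

After $t$ questions we have $|Q|\le t+1$. If $64(t+1)<n$, some vertex is good. By the invariant, $v$ then has a predecessor outside $Q$, so the answers do not yet falsify $C_v$. They do not falsify any other clause either. Hence $\depth(H)\ge n/64-1$.
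\end{proof}

\end{document}
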